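# The number of part transfers needed to share buffer space in a production line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a production line of $N\ge3$ identical Bernoulli machines with production probability $p$, separated by buffers that have $C$ places on average. Storing parts in remote buffers, as the echelon buffer (EB) policy and CONWIP do, can raise throughput, but the parts have to be transferred. We study the least number $\mu^*$ of transfers per buffer and period with which any policy and buffer allocation can match the throughput that CONWIP attains with $s$ fewer places per buffer. Transfers are instantaneous and may go upstream or downstream.

As $N\to\infty$, every limit point of $\mu^*$ lies within $2/(C-s)$ of $p(1-p)g(s)$, where $g$ interpolates $1/(2s+1)$ linearly between the multiples of $1/2$. For large $C$, maximum throughput costs of the order of $(N/C)\log(1+C/N)$ transfers, uniformly in $N$. For fixed $N$ and small $(s+1)/C$, $\mu^*$ is of order $C^{-1}\log(C/(s+1))$. Finally, with large equal buffers, a simple policy has higher throughput than EB and uses $O(1/C)$ transfers, whereas on a sufficiently long line every implementation of EB uses a number bounded away from zero.

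## 1 Introduction

In a conventional production line, a machine stops when the buffer after it is full, even if other buffers are half empty. The space can be used better if parts are carried to other buffers and brought back later. The price is material handling, since every trip occupies a worker or a vehicle.

Liberopoulos (2018) proposed a systematic way of sharing space, the echelon buffer (EB) policy, which lets each machine use all the buffers downstream of it. He measured the handling effort by the probability that a part overflows to a remote buffer in a period. In his balanced examples, this effort does not fall as the buffers grow. For five machines with production probability 0.6, the overflow probability of the first buffer rises from 0.089 to 0.110 as the buffer capacities go from 5 to 15. He also found that CONWIP yields more throughput than EB and causes more overflows.

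This raises the question of how much handling a given throughput really requires. We answer it for identical Bernoulli machines and instantaneous transfers, optimizing over production control, storage decisions and buffer allocation. With $C$ places per buffer, the highest throughput is that of CONWIP with all places in use. Our target is the throughput of CONWIP when $s$ places per buffer are given up. For large $C$ and $s\ll C$, this increases the throughput loss by a fraction of only about $s/C$.

We obtain three kinds of results.

* **Long lines.** We find the optimal trade-off with its exact constant, up to an additive error of $2/(C-s)$. When $2s$ is an integer, it is $p(1-p)/(2s+1)$ transfers per buffer and period.
* **Lines of given length with large buffers.** The dependence on $s$ is logarithmic when $N$ is fixed and $(s+1)/C$ is small. For $s=0$, we find the order of the optimum for all lengths simultaneously.
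* **The EB policy.** With large equal buffers on a sufficiently long line, one can exceed the throughput of EB and at the same time divide its number of transfers by a factor of order $C$.

Section 2 describes the system and a storage rule, and Section 3 reviews earlier work. Section 4 gives the model and states the results. Section 5 analyzes CONWIP. Sections 6 and 7 treat long lines and lines of arbitrary length, Section 8 makes the comparison with EB, and Section 9 concludes.

## 2 Description of a production line with shared buffers

The line has machines $M_1,\dots,M_N$ and $d=N-1$ buffers $B_1,\dots,B_d$. Buffer $B_n$ has $c_n$ places. A *stage-$n$ part* has been produced by $M_n$ but not yet by $M_{n+1}$, and it occupies a place until $M_{n+1}$ finishes it. Its *home* is $B_n$, and in any other buffer it is a *guest*. A *transfer* moves one part from one buffer to another. An overflow followed by a return is thus two transfers. Moving a guest to make room for another part also counts.

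Under the installation buffer (IB) policy, all parts stay at home. Under EB, $M_n$ is blocked when the number of parts downstream of it equals $c_n+\dots+c_d$. This is the policy of Liberopoulos (2018) if, in his notation, $c_n=C_n$ for $n<d$ and $c_d=C_d+1$. Under CONWIP with cap $W$, only $M_1$ is ever blocked, namely when the line contains $W$ parts.

EB and CONWIP determine when the machines work, and each can be implemented with many storage rules. All our upper bounds use CONWIP, equal capacities $c_n=C$, and the following rule, applied at the end of each period.

**Step 1 (recall).** For each stage that has parts but none at home, bring one part home.

**Step 2 (evacuation).** While some buffer holds $C+1$ parts, move one of them, a guest if possible, to a buffer that has a vacancy.

The choice of the receiving buffer will be specified later. Note that a guest is not brought home merely because a place has become free there.

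## 3 Literature review

Tempelmeier et al. (1989) approximate the performance of manufacturing systems with local buffers and a central store. Matta et al. (2005) simulate flow lines with a common buffer and assess its profitability. CONWIP is due to Spearman et al. (1990). The closest work to ours is Liberopoulos (2018), which evaluates EB by decomposition, and Liberopoulos (2020), which optimizes the buffers of IB, EB and CONWIP numerically under an objective that includes a transfer cost. These studies concern specific policies. We know of no earlier lower bound on transfers that holds for all policies.

Several of our tools are known. The stationary distribution and large-system limit of a cycle of geometric servers were studied by Pestien and Ramakrishnan (1994). Glynn and Whitt (1991) and Baccelli et al. (2000) analyze long tandem lines through longest paths, and our Lemma 4 adapts their argument using the explicit limit in Johansson (2000). Martin (2002) uses such paths for lines with blocking. Bounding all policies by the drift of a test function is a standard method (Kumar and Kumar 1994). The test function and the reflected walks of Section 6 are discrete counterparts of the barrier control of Harrison and Taksar (1983).

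Spare space is also traded against moves in memory reallocation (Bender et al. 2014; Jin 2026). There, items of different sizes are requested by an adversary. Here, the parts have equal size, each is needed at a particular location, and the controller influences their flow.

## 4 Model and main results

We make the following assumptions.

1. $N\ge3$. The $c_n$ are positive integers with sum $K=Cd$, where $C$ is an integer. The line starts empty.
2. At the start of period $t$, the controller switches each $M_n$ on ($\chi_n(t)=1$) or off ($\chi_n(t)=0$). For $n\ge2$, $M_n$ can be on only if $B_{n-1}$ holds a stage-$(n-1)$ part. $M_1$ has unlimited supply.
3. $M_n$ produces a part if $\chi_n(t)\xi_n(t)=1$. The $\xi_n(t)$ are independent Bernoulli variables with mean $p\in(0,1)$, and $q=1-p$. The part leaves $B_{n-1}$ and joins $B_n$, or exits if $n=N$.
4. At the end of the period, the controller makes any number of transfers. Afterwards, no buffer may exceed its capacity.
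5. Decisions may be randomized and may depend on the entire past, but not on the future.

Let $h_n(t)$ be the number of parts produced by $M_n$ before period $t$. The *throughput* of a policy is $\nu=\liminf_T \mathrm Eh_N(T)/T$. Its *transfer rate* $\mu$ is the limit superior of the expected number of transfers in $T$ periods, divided by $dT$.

Let $\nu_N(W)$ be the throughput of CONWIP with cap $W$. For $0\le s<C$, put $S=\lfloor sd\rfloor$ and define
$$\mu^*(N,C,s)=\inf\{\mu:\ \nu\ge\nu_N(K-S)\},$$
where the infimum is over all allocations and policies. We also define
$$g(s)=\max_{k=1,2,\dots}\frac{2(k-s)}{k(k+1)},\qquad \omega(\nu)=\frac{\nu(1-\nu)}{p-\nu},\qquad \Lambda=\frac dC\log\Big(1+\frac C{d+S}\Big).$$
The function $g$ equals $1/(2s+1)$ at $s=0,\frac12,1,\dots$ and is linear in between. The function $\omega$ increases from $0$ to $\infty$ on $(0,p)$.

**Theorem 1 (long lines).** *Fix $C\ge1$ and $0\le s<C$. Let $\nu_\infty$ solve $\omega(\nu_\infty)=C-s$, and let $\delta=p-\nu_\infty$, so that $\delta\le 1/(4(C-s))$. Then*
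$$pq\,g(s)-\delta\ \le\ \liminf_{N\to\infty}\mu^*\ \le\ \limsup_{N\to\infty}\mu^*\ \le\ pq\,g(s)+3\delta+\frac{4pq}{2C-1}.$$

**Theorem 2 (all lengths).** *There are $a,A,C_0>0$, depending only on $p$, such that the following hold for all $N\ge3$ and $C\ge C_0$.*

*(a) $\mu^*(N,C,s)\le A\Lambda$ for $0\le s\le C/2$. This is achieved with equal buffers by CONWIP, evacuating to the buffer with the most vacancies.*

*(b) For $s=0$, we also have $\mu^*(N,C,0)\ge a\Lambda$.*

**Theorem 3 (fixed length).** *There are $a,A,\varepsilon>0$, depending only on $N$ and $p$, such that whenever $s+1\le\varepsilon C$,*
$$\frac aC\log\frac C{s+1}\ \le\ \mu^*(N,C,s)\ \le\ \frac AC\log\frac C{s+1}.$$

**Theorem 4 (the EB policy).** *Let $c_n=C$ for all $n$, and let $\nu_{\rm EB}$ be the throughput of EB. There are $a,A,C_0>0$, depending only on $p$, such that the following hold.*

*(a) For all $N\ge3$ and $C\ge C_0$, some policy on the same buffers has $\nu>\nu_{\rm EB}$ and $\mu\le A/C$.*

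*(b) Every implementation of EB has $\mu\ge q\nu_{\rm EB}-A'/d$, where $A'$ depends only on $C$ and $p$. Moreover, $\nu_{\rm EB}\ge a$.*

In the proofs, $a$ and $A$ denote positive constants that may change from line to line. We use the following quantities, omitting $t$ where possible:

* $y_n=h_n-h_{n+1}$, the number of stage-$n$ parts, and $x=h_1-h_N$, their total;
* $e_n$, the number of vacancies in $B_n$, and $y_0=K-x=\sum_ne_n$;
* $\kappa=1+y_0/d$;
* $i_n=\xi_n(1-\chi_n)$, the indicator of a *loss* at $M_n$.

With $\zeta_n=\xi_{n+1}-\xi_n$, and with $\mathrm{out}_n$ and $\mathrm{in}_n$ counting the transfers from and to $B_n$, we have
$$e_n(t+1)=e_n+\zeta_n+i_n-i_{n+1}+\mathrm{out}_n-\mathrm{in}_n.\tag{1}$$
The step $\zeta_n$ is independent of the past and takes each of the values $\pm1$ with probability $pq$.

Machine $M_1$ must be off when $y_0=0$, since otherwise the line might come to hold $K+1$ parts. Hence, with $h_0=h_N+K$,
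$$h_n(t+1)\le\min\{h_n(t)+\xi_n(t),\,h_{n-1}(t)\},\qquad n=1,\dots,N.\tag{2}$$
CONWIP with cap $K$ satisfies (2) with equality. By induction it maximizes every $h_n(t)$, so $s=0$ corresponds to maximum throughput.

For a given policy with $\mu<\infty$, we choose horizons $T\to\infty$ along which all the averages below converge, and we write $\langle Z\rangle=\lim T^{-1}\sum_{t<T}\mathrm EZ(t)$. The increments of a bounded process average to zero. In particular, $\iota=\langle i_n\rangle$ is the same for all $n$, and $\iota\le p-\nu$.

## 5 Analysis of the line under CONWIP

**Lemma 1.** *(a) If $W>N$, then $p-\nu_N(W)\le pqd/(W-N)$. For fixed $N$, $p-\nu_N(W)=pqd/W+O(W^{-2})$.*

*(b) If $N\to\infty$ and $W/N\to\lambda>0$, then $\nu_N(W)\to\omega^{-1}(\lambda)$.*

*(c) If $C\ge8$ and $s\le C/2$, then CONWIP with cap $K-S$ satisfies $\iota\le1/C\le2\Lambda$ and $q\Lambda/4\le\langle1/\kappa\rangle\le9\Lambda$.*

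*Proof.* Let $Y=W-x$. The queues $(Y,y_1,\dots,y_d)$ form a cycle with $W$ customers, and their Markov chain is irreducible and aperiodic. Its stationary probabilities are proportional to $q^{-J}$, where $J$ is the number of nonempty queues. To check this, note that the transitions into a state correspond to the subsets of its nonempty queues, namely those that have just received a customer. A subset of size $m$ contributes flow $(p/q)^m$, and these flows sum to $q^{-J}$.

Thus $\mathrm P(J=j)$ is proportional to $\binom Nj\binom{W-1}{j-1}q^{-j}$, which gives
$$q\,j(j+1)\,\mathrm P(J=j+1)=(N-j)(W-j)\,\mathrm P(J=j).\tag{3}$$
Also, $\nu_N(W)=p\,\mathrm EJ/N$.

(a) Summing (3) yields $\mathrm E[(N-J)(W-J)]=q\,\mathrm E[J(J-1)]\le qNd$, which gives the inequality. For fixed $N$, it follows that $\mathrm P(J<N)=O(1/W)$, and the same identity gives the expansion.

(b) By (3), the ratio of successive probabilities decreases in $j$, and at $j\approx zN$ it tends to $(1-z)(\lambda-z)/(qz^2)$. Hence $J/N$ converges in probability to the $z<\min\{1,\lambda\}$ at which this limit is 1. That equation is $\omega(pz)=\lambda$.

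(c) Here $W-N\ge Cd/4$, so $\iota\le4pq/C\le 1/C$. Since $\log(1+u)\ge u/(1+u)$, we have $\Lambda\ge d/(d+S+C)\ge1/(2C)$.

The total weight of the configurations of $y_1,\dots,y_d$ with $m$ customers is nondecreasing in $m$, because adding a customer to $y_1$ is injective and does not lower the weight. So the sequence $\mathrm P(Y=0)/q,\ \mathrm P(Y=1),\ \mathrm P(Y=2),\dots$ is nonincreasing. Its first term is $\iota/(pq)\le4/C$.

Now $1/\kappa=r(Y)$, where $r(j)=d/(d+S+j)$, and $C\Lambda\le\sum_{j<C}r(j)\le2C\Lambda$. Therefore
$$\mathrm Er(Y)\le\frac4C\sum_{j<C}r(j)+r(C)\le9\Lambda.$$
By symmetry $\mathrm EY=W/N\le C$, so $\mathrm P(Y<2C)\ge1/2$. Chebyshev's sum inequality for nonincreasing sequences then gives $\mathrm Er(Y)\ge\frac q{4C}\sum_{j<2C}r(j)\ge q\Lambda/4$. ∎

**Lemma 2.** *Under CONWIP with cap at most $K$, the rule of Section 2 is feasible and makes at most $d$ evacuations per period. Whatever the receiving buffers, the average number of recalls per buffer and period is at most*
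$$\varrho=\iota+\frac{2pq}{2C-1}.$$

*Proof.* A buffer whose content has just risen through production has a home part and needs no recall. So $e_n\ge-1$ after Step 1. Since $\sum e_n\ge0$, a receiving buffer exists whenever some $e_n=-1$. Let $u$ be the number of home parts in $B_n$. An evacuation lowers $u$ only from $C+1$ to $C$, so every nonempty stage starts the next period with a part at home.

Consider $((C-u)^+)^2$. The step $-\zeta_n$ of $u$ raises its mean by at most $2pq$. A loss at $M_n$ raises it by at most $2C-1$, because $u$ remains nonnegative. Losses at $M_{n+1}$ and evacuations do not raise it. A recall lowers it by $2C-1$. Averaging gives the bound. ∎

## 6 Analysis of long lines

### 6.1 Lower bound

We first show that a policy with few transfers must keep many places vacant. We then show that high throughput leaves few places vacant.

**Lemma 3.** *Every allocation and policy satisfy $\mu\ge pq\,g(\langle y_0\rangle/d)-\iota$.*

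*Proof.* Fix $k\ge1$. Let $\varphi:\mathbb Z\to\mathbb R$ vanish for large arguments and have second difference $2(k-j)^+/(k(k+1))$ at $j\ge0$ and zero at $j<0$. The second differences sum to 1, so $\varphi$ is nonincreasing and 1-Lipschitz. By (1),
$$\varphi(e_n(t+1))\ge\varphi(e_n+\zeta_n)-i_n-\mathrm{out}_n.$$
Averaging gives
$$\langle\mathrm{out}_n\rangle+\iota\ge pq\,\frac{2(k-\langle e_n\rangle)}{k(k+1)}.$$
Sum over $n$, divide by $d$, and maximize over $k$. ∎

**Lemma 4.** *Fix $C$ and $s$. Uniformly over allocations and policies with $\nu\ge\nu_N(K-S)$, we have $\langle y_0\rangle/d\le s+o(1)$ as $N\to\infty$.*

*Proof.* At time $t$, start an empty line with unlimited buffers, driven by the same $\xi$. Let $f_n(\tau)$ be the output of its $n$th machine in $\tau$ periods. Induction with (2) gives $h_n(t+\tau)\le h_1(t)+f_n(\tau)$. Taking $n=N$ and averaging over $t$,
$$\langle x\rangle\ge\nu\tau-\mathrm Ef_N(\tau).\tag{4}$$

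The time $G(k,N)$ at which the $k$th part leaves the unlimited line is the largest weight of an up-right path across a $k\times N$ array of independent geometric variables with mean $1/p$. Theorem 1.1 and equation (1.2) of Johansson (2000) give, for every $\gamma>0$,
$$G(\lfloor\gamma N\rfloor,N)/N\to(1+\gamma+2\sqrt{q\gamma})/p\quad\text{in probability}.$$
He states this for $\gamma\ge1$, and the other case follows by symmetry.

Take $\tau=\lfloor N(1+\gamma+2\sqrt{q\gamma})/p\rfloor$. Since $f_N(\tau)\le\tau$, we obtain $\limsup \mathrm Ef_N(\tau)/N\le\gamma$. By (4) and Lemma 1(b),
$$\langle x\rangle/N\ge\nu_\infty(1+\gamma+2\sqrt{q\gamma})/p-\gamma-o(1).$$
For $\gamma=q\nu_\infty^2/\delta^2$, the right side is $\omega(\nu_\infty)-o(1)=C-s-o(1)$. ∎

Since $g$ is continuous and decreasing and $\iota\le\delta+o(1)$, Lemmas 3 and 4 give the lower bound of Theorem 1.

### 6.2 A policy that matches the bound

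To attain the constant, a transfer must serve two buffers at once: it must relieve a full buffer and fill one that has too many vacancies. We identify the latter by giving each buffer a moving target.

Fix $s'\in[0,s)$, or $s'=0$ if $s=0$, and choose $k$ with $(k-1)/2\le s'\le k/2$. Choose $k_n\in\{k,k+1\}$ so that the average of $(k_n-1)/2$ tends to $s'$. The average of $1/k_n$ then tends to $g(s')$.

The targets $z_n$ start independent and uniform on $\{0,\dots,k_n-1\}$. In each period, before the transfers, $z_n$ is replaced by the point of this set nearest to $z_n+\zeta_n$. This update preserves the uniform distribution. Hence the event $z_n+\zeta_n=-1$, which we call a *push*, has probability $pq/k_n$. Also, $z_n$ and $z_m$ are independent if $|n-m|\ge2$, so $\sum z_n$ has mean $(s'+o(1))d$ and variance $O(d)$. It follows that $\mathrm P(\sum z_n>S)\to0$ as $N\to\infty$, uniformly in time. If $s=0$, we take all $k_n=1$, and this probability is zero.

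Run CONWIP with cap $K-S$. Evacuate to a buffer $B_m$ with $e_m>z_m$ if there is one, and call this evacuation *good*. Otherwise, evacuate to any buffer with a vacancy. In the second case $\sum z_n>\sum e_n\ge S$, so by Lemma 2 such evacuations average $o(d)$ per period.

Consider the bounded process $\Phi=\sum_n(z_n-e_n)^+$. A good evacuation lowers $\Phi$ by 1, and any other evacuation does not raise it. By (1), production and the target update together raise $z_n-e_n$ by at most $i_{n+1}$ plus the indicator of a push. A recall raises $\Phi$ by at most 1. Therefore good evacuations average at most $\sum_npq/k_n+d\iota+d\varrho$ per period.

Adding the recalls and the other evacuations,
$$\mu\le pq\,g(s')+\iota+2\varrho+o(1).$$
By Lemma 1(b), $\iota\to\delta$. Letting $s'$ tend to $s$ completes the proof of Theorem 1. ∎

## 7 Analysis of lines of arbitrary length

In a shorter line, the number of vacancies per buffer fluctuates over many scales. We therefore need a test function that adapts to the current scale.

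### 7.1 Transfers and the total number of vacancies

**Lemma 5.** *Every allocation and policy satisfy*
$$\mu\ge\frac{pq}{18}\langle1/\kappa\rangle-2\iota.\tag{5}$$
*CONWIP with evacuation to the buffer with the most vacancies satisfies $\mu\le A(\langle1/\kappa\rangle+\iota+1/C)$ for an absolute constant $A$.*

*Proof.* Put $v_n=e_n+1$, so that $\kappa$ is the mean of the $v_n$. Let $\psi(u)=((3-u)^+)^3$ and
$$V(v)=\kappa\sum_n\psi(v_n/\kappa).$$
This function is twice continuously differentiable on the convex set $\{v\ge0,\ v\ne0\}$. Its $m$th partial derivative is $\psi'(v_m/\kappa)$ plus an average of values of $\psi(u)-u\psi'(u)$. These two terms lie in $[-27,0]$ and $[0,27]$, so $V$ is 27-Lipschitz in the $\ell_1$ norm. Each loss and each transfer can therefore be charged at most 54.

The second derivative of $V$ in the direction $\zeta$ is
$$\frac1\kappa\sum_n\psi''(v_n/\kappa)\,(\zeta_n-\bar\zeta v_n/\kappa)^2\ge0,\qquad\bar\zeta=\frac{\xi_N-\xi_1}d.$$
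Since $|\bar\zeta|\le1/2$ and $\kappa\ge1$, this is at most $Ad/\kappa$ on the whole segment from $v$ to $v+\zeta$.

If $\xi_1=\xi_N$, then $\kappa$ is constant on the segment, and the second derivative there is at least $(6/\kappa)\sum_n(2-v_n/\kappa)^+\zeta_n^2$. For $N\ge3$, we have $\mathrm P(\xi_1=\xi_N,\ \zeta_n\ne0)\ge pq$ for every $n$. Also, $\sum_n(2-v_n/\kappa)^+\ge d$. As $\mathrm E\zeta=0$, Taylor's formula gives
$$3pq\,d/\kappa\le \mathrm EV(v+\zeta)-V(v)\le Ad/\kappa.\tag{6}$$
Averaging with (1) yields $3pq\,d\langle1/\kappa\rangle\le54(N\iota+d\mu)$, which implies (5).

For the second claim, consider an evacuation. The sender has $v_n=0$, so the receiver has $v_m>\kappa\ge1$. Hence $v_m\ge2$ and $(v_m-1)/\kappa\ge1/2$. The evacuation leaves $\kappa$ unchanged and lowers $V$ by at least
$$\kappa\int_0^{1/\kappa}3\big[(3-u)^2-(5/2-u)^2\big]\,du\ge5.$$
By (6), five times the average number of evacuations per period is at most $Ad\langle1/\kappa\rangle+54(N\iota+d\varrho)$. Lemma 2 completes the proof. ∎

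Lemmas 1(c) and 5 prove Theorem 2(a).

### 7.2 The cost of idling a machine

A policy might try to keep $y_0$ large by idling machines. We now bound the throughput that this costs. In this subsection, constants depend only on $N$ and $p$.

For an interval $I$ of periods, let $\Xi_n(I)=\sum_{t\in I}\xi_n(t)$. Call a window of $Nj^2$ periods *$j$-ordered* if, for all $n$ and all subintervals $I$,
$$\big|\Xi_n(I)-(p+6n/j)|I|\big|\le j/(4N).$$
In such a window, each machine is slightly faster than its predecessor. By Donsker's theorem and the full support of Wiener measure, there are $a_0>0$ and $j_0\ge4N$ such that a window is $j$-ordered with probability at least $a_0$ whenever $j\ge j_0$.

**Lemma 6.** *Let $D\ge1$ be an integer. Suppose that a $j$-ordered window starts at time 0, and that at most $R$ losses in it occur at a machine $M_n$ with $y_{n-1}\ge D$. Then, throughout the window,*
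$$x(t)\le(x(0)-6t/j)^++ND+j/4+R.\tag{7}$$

*Proof.* Let $\rho=p+12/j$ and $b=j/(4N)$, and let $R_n$ count the specified losses at $M_n$. Fix $n\ge2$. If $M_n$ has no loss with $y_{n-1}<D$ before $t$, then $h_n(t)\ge h_N(0)+\rho t-b-R_n$. Otherwise, let $r$ be the period of the last such loss. Then $h_n(t)\ge h_{n-1}(r)-D+\rho(t-r)-b-R_n$.

Induction on $n$ gives $h_N(t)\ge m(t)-d(D+b)-R$, where
$$m(t)=\min\Big\{h_N(0)+\rho t,\ \min_{0\le r\le t}\,[h_1(r)+\rho(t-r)]\Big\}.$$
Since $h_1(t)\le h_1(r)+(\rho-6/j)(t-r)+b$ for all $r\le t$, we also have $h_1(t)-m(t)\le(x(0)-6t/j)^++b$. Together these give (7). ∎

**Lemma 7.** *There are $a>0$ and $\alpha\ge1$ such that, for every policy, every $n$ and every integer $1\le D\le K$,*
$$\nu_N(K)-\nu\ \ge\ a\,(D/K)^\alpha\,\langle i_n\mathbf 1\{y_{n-1}\ge D\}\rangle.$$

*Proof.* Call an integer vector $h$ a state if $h_N+K\ge h_1\ge\dots\ge h_N$. Let $h^+$ be its successor under CONWIP with cap $K$, that is, the right side of (2). For that policy, define
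$$\Psi(h)=\lim_{t\to\infty}\,[\mathrm E_hh_N(t)-t\nu_N(K)].$$
The limit exists and $\Psi-h_N$ is bounded, because the queue process is a finite ergodic chain. Moreover, $\Psi$ is nondecreasing and $\mathrm E\Psi(h^+)=\Psi(h)+\nu_N(K)$. For an arbitrary policy, it follows that
$$\nu_N(K)-\nu\ge\langle\Psi(h(t)^+)-\Psi(h(t+1))\rangle,$$
and the difference inside the average is nonnegative.

Suppose $M_n$ has a loss while $y_{n-1}\ge D$. Then $h(t+1)$ is at most the state obtained by lowering the $n$th coordinate of $h(t)^+$ by one, and $y_{n-1}\ge D-1$ in $h(t)^+$. The CONWIP dynamics are cyclically symmetric, so we may take $n=1$. It remains to prove the following claim: if $h$ has $y_0\ge D-1$ and the state $\hat h$ is obtained by lowering $h_1$ by one, then $\Psi(h)-\Psi(\hat h)\ge a(D/K)^\alpha$.

Run CONWIP from $h$ and $\hat h$ with the same $\xi$. By monotonicity, $h_n(t)-\hat h_n(t)\in\{0,1\}$. Say that $M_n$ *lags* if this difference is 1. With queues and losses referring to the trajectory from $h$, the recursion shows three facts:

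* $M_1$ lags at least until its first loss.
* If $M_n$ lags and $y_n=0$, then $M_{n+1}$ lags.
* If $M_n$ and $M_{n+1}$ lag, then $M_{n+1}$ lags in the next period.

Suppose that $y_1,\dots,y_d$ vanish at times $t_1\le\dots\le t_d$ before the first loss of $M_1$. Then all machines lag at time $t_d$, and hence forever. So $\Psi(h)-\Psi(\hat h)$ is at least the probability of this event, which we bound in three phases.

*Phase 1.* With probability bounded below, $\xi_1=0$ and all other $\xi_n=1$ for $N+4j_0$ periods. If $K\le4j_0$, this empties the line and we are done. Otherwise it leaves $y_0\ge\max\{D-1,j_0\}\ge D/2$.

*Phase 2.* Suppose $y_0\ge j$, where $j_0\le j<K/4$. Under CONWIP, (7) holds with $D=1$ and $R=0$. So a $j$-ordered window keeps $y_0\ge j/2$ throughout and ends with $y_0\ge2j$. At most $\log_2(K/D)$ such windows lead to $y_0\ge K/4$ without a loss at $M_1$.

*Phase 3.* Take one more $j$-ordered window, with $j=\lceil K/4\rceil$. Again $y_0$ stays positive. In its $n$th block $I$ of $j^2$ periods, $\Xi_{n+1}(I)-\Xi_n(I)>4j\ge K$. Hence $y_n$ vanishes in that block, for otherwise it would fall by more than $K$.

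The windows are disjoint, so all phases succeed with probability at least $a\,a_0^{1+\log_2(K/D)}$. This proves the claim. ∎

### 7.3 Lower bounds for all policies

*Proof of Theorem 2(b).* Let $\nu=\nu_N(K)$. Lemma 7 with $D=1$ shows that $\langle i_n\mathbf 1\{y_{n-1}\ge1\}\rangle=0$ for all $n$. Only the positivity of its constant is used here. Thus the periods with $h(t+1)\ne h(t)^+$ have frequency zero. The limiting frequencies of the queue states therefore solve the balance equations of CONWIP and equal its stationary probabilities.

By (5) and Lemma 1(c), $\mu\ge pq^2\Lambda/72-2/C$. Since $C\Lambda=d\log(1+C/d)\ge2\log(1+C/2)$, the second term is at most half the first for $C\ge C_0(p)$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 2(a), since $d+S\ge s+1$.

For the lower bound, take a policy with $\nu\ge\nu_N(K-S)$ and put $\eta=(S+1)/K\le(s+1)/C$. We take $\varepsilon$ small, so that $\eta$ is small and $K$ is large. Lemma 1(a) gives $\iota\le A/K$ and $\nu_N(K)-\nu\le A\eta/K$. With $D=\lceil K\eta^{1/(2\alpha)}\rceil$, Lemma 7 yields
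$$\langle i_n\mathbf 1\{y_{n-1}\ge D\}\rangle\le A\sqrt\eta/K\quad\text{for all }n.\tag{8}$$

Let $j=\lceil K/4\rceil$. By (8) and Markov's inequality, the windows of $Nj^2$ periods that contain more than $K/8$ losses of this kind have frequency at most $A\sqrt\eta\le a_0/2$. So, with frequency at least $a_0/2$, a window is $j$-ordered and satisfies (7) with $R=K/8$. We may assume $ND\le K/8$. Then $x\le K/2$ during the second block $I$ of $j^2$ periods of such a window. In that block, $M_N$ has at least $\Xi_N(I)-\Xi_1(I)-K\ge K$ losses. Averaging over the start of the window,
$$\langle i_N\mathbf 1\{y_0\ge K/2\}\rangle\ge a/K.\tag{9}$$

Now let $\varphi(u)-\varphi(u+1)$ be the sum of $1/m$ over the integers $m>u$ with $D\le m\le K/4$. This difference is nonincreasing in $u$. It vanishes for $u\ge K/4$, and for $u<D$ it equals a constant
$$L\ge\log\frac K{4D}\ge a\log\frac1\eta.$$
The second difference of $\varphi$ at $y_0$ is at most $2/\kappa$.

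We have $y_0(t+1)=y_0+(\xi_N-\xi_1)+i_1-i_N$, and we apply the three increments in this order. The first raises the mean of $\varphi$ by at most $2pq/\kappa$. A loss at $M_1$ does not raise $\varphi$, and it lowers $\varphi$ by $L$ if $y_0(t)<D$. A loss at $M_N$ raises $\varphi$ by at most $L$, and not at all if $y_0(t)\ge K/2$. Averaging and using $\langle i_1\rangle=\langle i_N\rangle$,
$$2pq\langle1/\kappa\rangle\ge L\big(\langle i_N\mathbf 1\{y_0\ge K/2\}\rangle-\langle i_1\mathbf 1\{y_0\ge D\}\rangle\big).$$
By (8) and (9), the right side is at least $aL/K$. Then (5) gives $\mu\ge(a\log(1/\eta)-A)/K$, which proves the theorem for small $\varepsilon$. ∎

## 8 Comparison with the EB policy

*Proof of Theorem 4(a).* We first show that EB loses a constant factor more throughput than CONWIP. Under EB, $y=y_d$ lies in $[0,C]$, and $M_N$ has losses only when $y=0$. Checking the cases $y=0$ and $y\ge1$ gives
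$$y(t+1)^2\ge(y+\xi_d-\xi_N)^2-(2y+1)i_d-i_N.$$
Averaging,
$$2pq\le(2C+2)\iota-C\langle i_d\mathbf 1\{y\le C/2\}\rangle.\tag{10}$$

In a window of $2C^2$ periods with second half $I$, let $U$ be the walk that starts at 0 and has steps $\xi_d-\xi_N$. Considering the last period in which $y=0$, we obtain
$$y(t)\le\max\Big\{C+U(t),\ 1+\max_{r\le t}\,[U(t)-U(r)]\Big\}.$$
By Donsker's theorem, for large $C$ the following hold simultaneously with probability at least $a(p)>0$:

* $U\le-C$ throughout $I$;
* $U$ rises by at most $C/4$ over every subinterval of the window;
* $\Xi_d(I)-\Xi_{d-1}(I)\ge3C$.

On this event, $y\le C/2$ during $I$. Since $y_{d-1}\le2C$, machine $M_d$ has at least $C$ losses in $I$. So the average in (10) is at least $a/C$. Consequently there is $\varepsilon=\varepsilon(p)\in(0,1)$ such that $p-\nu_{\rm EB}\ge(1+\varepsilon)pq/C$ for all large $C$ and all $N\ge3$.

Now use the policy of Theorem 2(a) with $s=\varepsilon C/3$. By Lemma 1(a), it has $p-\nu\le pq/(C-s-2)$, which is less than $(1+\varepsilon)pq/C$ for large $C$. Its transfer rate is at most $A\Lambda\le A/s=3A/(\varepsilon C)$. ∎

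*Proof of Theorem 4(b).* If $e_n=0$, $\chi_n=1$, $\xi_n=1$ and $\xi_{n+1}=0$, then a part must be transferred out of $B_n$. Hence $\langle\mathrm{out}_n\rangle\ge pq(\langle\chi_n\rangle-\langle e_n\rangle)$, and
$$\mu\ge q\nu_{\rm EB}-pq\langle y_0\rangle/d.$$

We bound $\langle y_0\rangle$ independently of $N$. In a block $I$ of $\tau$ periods, at most $Q=\min\{\Xi_N(I),\,C+\Xi_d(I)\}$ parts exit. Since $\mathrm EQ\le p\tau+C-a\sqrt\tau$, we can fix $\tau=\tau(C,p)$ with $\mathrm EQ<p\tau$. If $y_0$ stays positive in the block, it changes by at most $Q-\Xi_1(I)$. Otherwise, it ends the block at most $\tau$. At the ends of successive blocks, $(y_0-\tau)^+$ is therefore dominated by a reflected random walk with bounded steps of negative mean. The law of these steps does not depend on $N$, so $\langle y_0\rangle\le A'(C,p)$.

Finally, by the same induction as after (2), EB produces at least as much as IB with one place per buffer. In that line, the exit time of part $k$ is a maximum over at most $2^{N+2k}$ paths, each a sum of at most $N+2k$ independent geometric times. A Chernoff bound and a union bound show that it is almost surely at most $A(N+2k)$ for large $k$, with $A=A(p)$. Hence $\nu_{\rm EB}\ge1/(2A)$. ∎

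## 9 Conclusions

For identical Bernoulli machines, we determined how much material handling buffer sharing requires in long lines, in lines of fixed length near maximum throughput, and in lines of any length at maximum throughput, all with large buffers. In a long line, most of the handling is caused by using the last few places of each buffer. Keeping one place per buffer in reserve divides the optimal transfer rate by about three, and keeping $s\ll C$ places divides it by about $2s+1$. EB keeps almost no reserve, which is why no storage rule can make it economical on a long line.

Our constructions store parts both upstream and downstream. The lower bounds also cover downstream-only storage, but we have not shown that they can be attained under that restriction. The constants of Theorem 3 depend on $N$, so for $s>0$ the transition to Theorem 1 remains open. Other directions are unequal machines, costs that grow with distance, and a numerical study for small buffers, where the error terms of Theorem 1 are significant.
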